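# A Short Subspace-Based Proof of Identifiability in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

To transfer a predictor across domains through a latent representation, one needs to know which parts of the representation the data determine. Ng et al. (2025a) showed that sufficiently varied source domains determine the label's latent Markov blanket, together with its partition into parents, children, and spouses. Their proof first recovers the whole latent Markov network and then studies each latent variable separately. In this work, we prove the same theorem without either step. A dimension count shows that the Jacobian between the true and learned representations carries one space of Hessians onto the other. Applying this identity to a basis vector shows that every neighborhood in the network is identifiable, and the three parts of the blanket are unions of intersections of neighborhoods. The proof uses only the chain rule, elementary linear algebra, and the connectedness of $\mathbb R^n$.

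## 1 Introduction

In multi-source domain adaptation, features $X$ and a label $Y$ are observed in several source domains, while only $X$ is observed in the target domain. When $X$ is an unknown nonlinear function of latent variables $Z$, it is natural to ask whether the latent variables relevant to $Y$ can be recovered.

Ng et al. (2025a) answered this question for causally related latent variables. They showed that a sparsest model fitting the source domains recovers the Markov blanket of $Y$ (their Theorem 1). Their main identifiability result (their Theorem 2) adds that the parents, children, and spouses of $Y$ are recovered as separate blocks. A short mixture argument then uses these blocks to identify the target distribution (their Theorem 3).

The existing proof of the first two theorems follows Zhang et al. (2024) and has five stages:

1. It derives quadratic relations among entries of the Jacobian (their Proposition 2).
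2. It extracts a permutation and shows that it is an isomorphism of Markov networks (Proposition 3).
3. It shows that the zeros forced by these relations cannot move from point to point (Proposition 4, which refers to an argument of Zhang et al.).
4. It determines, by cases, which entries can be nonzero (Lemma 1).
5. It transfers this pattern to the inverse Jacobian (Proposition 5, using another result of Zhang et al.).

In this work, we follow subspaces instead of entries. Let $J$ be the Jacobian, and let $\mathcal H$ and $\hat{\mathcal H}$ be the spaces of symmetric matrices with the zero patterns of the true and learned networks. The chain rule and a dimension count give $J^\top\mathcal HJ=\hat{\mathcal H}$. Hence
$$
J^\top(\mathcal He_i)=\hat{\mathcal H}(J^{-1}e_i).
$$
On the left, $\mathcal He_i$ is the coordinate subspace of $Z_i$ and its latent neighbors. On the right, $\hat{\mathcal H}x$ is a coordinate subspace for *every* vector $x$. Thus $J^\top$ maps each neighborhood to a coordinate subspace, and it must do the same for their unions and intersections. A continuously varying coordinate subspace is constant, and the theorem follows.

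The argument involves no permutation, graph isomorphism, case analysis, or result on zero patterns of inverse matrices. The isomorphism and the variable-by-variable guarantee, previously needed as inputs, follow afterwards as a corollary.

## 2 Related Works

### 2.1 Domain Adaptation

Kong et al. (2022) and Li et al. (2023) established identifiability of latent subspaces for domain adaptation. Ng et al. (2025a) allowed a general latent graph with changes in any mechanism. The model, assumptions, and theorems below are theirs, and our contribution is the proof of Theorems 1 and 2. The passage from the recovered blocks to the target distribution builds on Zhang et al. (2013) and Stojanov et al. (2019). We include it for completeness and claim no simplification of it.

### 2.2 Identification of Latent Variables

The closest earlier argument is that of Zhang et al. (2024), who introduced intimate neighbors and identified latent Markov networks under a sparsity constraint. Ng et al. (2025b) extended it to recover directed graphs in restricted model classes.

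Several of our ingredients come from this literature. Conditional independence is read from mixed derivatives as in Lin (1997), and the Jacobian determinant is removed by differencing as in Hyvärinen et al. (2019). Montagna (2026) evaluates Hessians of log-density differences at a critical point, where they transform by congruence. Connectedness is a familiar way to make a pointwise conclusion global (e.g., Lachapelle et al., 2024). Combining identified blocks by set operations is the idea of the identifiability algebra of Yao et al. (2024).

The underlying linear algebra also has a history. Draisma et al. (2013) determined the group of congruences preserving $\mathcal H$, using Lie algebras and conjugacy of maximal tori. Their preorder on vertices is the intimate neighbor relation. Li et al. (2022) related congruence of graphical matrix spaces to graph isomorphism.

We do not invoke any of these results. The step that we have not seen elsewhere is the identification of neighborhoods through the subspaces $\hat{\mathcal H}x$ (Proposition 3).

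## 3 A Generative Model and Its Markov Network

The features are $X=g(Z)$ with $Z\in\mathbb R^n$, and the label $Y$ takes values $c=1,\dots,C$. In each domain $u$, the pair $(Z,Y)$ follows a structural equation model. The mechanisms may depend on $u$, but $g$ and the directed acyclic graph (DAG) $\mathcal G$ do not.

We write $\mathrm{pa},\mathrm{ch},\mathrm{sps}\subseteq[n]$ for the indices of the parents, children, and spouses of $Y$, and $\mathrm{mb}$ for their union. As in Figure 1 of Ng et al. (2025a), a parent or child is not also counted as a spouse.

**Learned model.** A learned model is a model of the same form that gives the same distribution of $(X,Y)$ in every source domain. Its objects carry hats. We use the same regularity as the original proof. In both models, the joint densities $p_u(z,c)$ are positive and $C^2$ in $z$, and the mixing function is a $C^2$-diffeomorphism from $\mathbb R^n$ onto the data manifold. Set
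$$
\ell_{u,c}=\log p_u(\cdot,c),\qquad v=g^{-1}\circ\hat g,\qquad J_{ik}=\partial v_i/\partial\hat z_k .
$$
Then $Z=v(\hat Z)$, the matrix $J$ is invertible everywhere, and
$$
\hat\ell_{u,c}=\ell_{u,c}\circ v+\log|\det J|. \tag{1}
$$
An *invertible transformation* of a block of variables means its image under a diffeomorphism.

**Markov network.** The Markov network $\mathcal M$ has vertices $Z_1,\dots,Z_n,Y$. Two vertices are nonadjacent when they are conditionally independent given all the others in every source domain. We write $|\mathcal M|$ for the number of edges. A learned model is *minimal* if it minimizes $|\hat{\mathcal M}|$. The true model is a candidate, so minimality implies $|\hat{\mathcal M}|\le|\mathcal M|$.

Faithfulness is part of the generative model and so applies to both models. Two vertices of a DAG are d-separated by all the others exactly when they are nonadjacent and have no common child. Hence the neighbors of $Y$ are $Z_{\mathrm{mb}}$ in $\mathcal M$ and $\hat Z_{\widehat{\mathrm{mb}}}$ in $\hat{\mathcal M}$. This is our only use of faithfulness.

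**Subspaces.** For $S\subseteq[n]$, call $E_S=\operatorname{span}\{e_i:i\in S\}$ a *coordinate subspace*. Let $N_i$ consist of $i$ and the indices of the latent neighbors of $Z_i$, and define
$$
\mathcal H=\{H\in\mathbb R^{n\times n}: H=H^\top,\ H_{ij}=0\text{ whenever }j\notin N_i\}.
$$
Every edge either joins two latent variables or contains $Y$, so
$$
\dim\mathcal H+\dim E_{\mathrm{mb}}=n+|\mathcal M|. \tag{2}
$$
If two variables are nonadjacent, the log-density is the sum of a term free of the first and a term free of the second. Therefore, at every $z$,
$$
\nabla^2\ell_{u,c}(z)\in\mathcal H,\qquad \nabla(\ell_{u,c}-\ell_{u,c'})(z)\in E_{\mathrm{mb}}. \tag{3}
$$
Equations (2) and (3) hold for the learned model as well.

## 4 Identifiability Theory

We treat the Markov blanket in Section 4.1, its three parts in Section 4.2, and the target domain in Section 4.3.

### 4.1 Subspace Identifiability of the Label's Markov Blanket

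The first two assumptions say that changing the source domain, or the label, produces all the variation that (3) allows.

**Assumption 1 (Sufficient changes for $Z$).** For every $z$, the pairs $(\nabla f(z),\nabla^2f(z))$ with $f$ of the form $\ell_{u,c}-\ell_{u',c}$ span $\mathbb R^n\times\mathcal H$.

**Assumption 2 (Sufficient changes for $Y$).** For every $z$, the vectors $\nabla f(z)$ with $f$ of the form $\ell_{u,c}-\ell_{u,c'}$ span $E_{\mathrm{mb}}$.

Ng et al. (2025a) list the free coordinates of these objects as vectors $w$ and $\tau$, and require as many linearly independent differences as there are coordinates. Their Assumptions 1 and 2 therefore imply the versions above. The domains and labels that provide the span may depend on $z$.

**Theorem 1 (Subspace identifiability of Markov blanket).** *Under Assumptions 1 and 2, the Markov blanket $\hat Z_{\widehat{\mathrm{mb}}}$ of any minimal learned model is an invertible transformation of $Z_{\mathrm{mb}}$.*

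The proof is in Appendix A.

### 4.2 Subspace Identifiability of the Label's Parents, Children, and Spouses

For $j\ne i$, call $Z_j$ an *intimate neighbor* of $Z_i$ if $\mathcal M$ joins it to $Z_i$ and to every other neighbor of $Z_i$. Let $\Psi_i$ be the set of such $j$. Written with sets, this definition reads
$$
\{i\}\cup\Psi_i=\mathrm{mb}\cap\bigcap_{k\in N_i}N_k\qquad\text{for } i\in\mathrm{mb}. \tag{4}
$$
The factor $\mathrm{mb}$ expresses adjacency to $Y$, and is omitted when $i\notin\mathrm{mb}$.

**Assumption 3 (Group-specific intimate neighbors).** If $S$ is one of $\mathrm{pa},\mathrm{ch},\mathrm{sps}$ and $i\in S$, then $\Psi_i\subseteq S$.

This is the form in which Ng et al. (2025a, Appendix B) use their Assumption 3. Appendix E comments on its printed wording.

**Theorem 2 (Subspace identifiability of parents, children, and spouses).** *Under Assumptions 1–3, the Markov blanket of any minimal learned model has a partition $\widehat{\mathrm{mb}}=S_1\sqcup S_2\sqcup S_3$ such that $\hat Z_{S_1}$, $\hat Z_{S_2}$, and $\hat Z_{S_3}$ are invertible transformations of $Z_{\mathrm{pa}}$, $Z_{\mathrm{ch}}$, and $Z_{\mathrm{sps}}$, respectively.*

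The proof is in Appendix B. The two results on which the original proof rests can now be deduced, as we show in Appendix C.

**Corollary 1 (Identifiability of network and latent variables).** *Under Assumptions 1 and 2, for any minimal learned model there is a permutation $\pi$ such that $Z_i\mapsto\hat Z_{\pi(i)}$, $Y\mapsto Y$ is an isomorphism from $\mathcal M$ to $\hat{\mathcal M}$, and each $\hat Z_{\pi(i)}$ is a function of $Z_{\{i\}\cup\Psi_i}$ alone.*

### 4.3 Identifiability in the Target Domain

Let $P^\tau$ be the target distribution. Two further assumptions restrict how it can differ from the source distributions.

**Assumption 4 (Low-dimensional changes).** For each $c$, the conditional density $P(Z_{\mathrm{ch}}\mid Y=c,Z_{\mathrm{sps}})$ belongs, in every domain, to one finitely parametrized family $\mathcal P_c$.

**Assumption 5 (Linear independence).** If each $d_c$ is a linear combination of two members of $\mathcal P_c$, then the nonzero functions among $d_1,\dots,d_C$ are linearly independent.

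**Theorem 3 (Identifiability of target distribution).** *Suppose that Assumptions 4 and 5 hold. Let $\hat Z_{S_1},\hat Z_{S_2},\hat Z_{S_3}$ be invertible transformations of $Z_{\mathrm{pa}},Z_{\mathrm{ch}},Z_{\mathrm{sps}}$, and let $P^{\mathrm{new}}$ obey the constraint in Assumption 4. Suppose that both $P^\tau$ and $P^{\mathrm{new}}$ satisfy*
$$
P(Y,\hat Z_{S_2}\mid\hat Z_{S_1},\hat Z_{S_3})=P(Y\mid\hat Z_{S_1})\,P(\hat Z_{S_2}\mid Y,\hat Z_{S_3}). \tag{5}
$$
*If they agree on $P(\hat Z_{S_2}\mid\hat Z_{S_1},\hat Z_{S_3})$, then they agree on both factors in (5).*

Normalizing (5) over the labels then gives $P^\tau(Y\mid X)$. The proof, in Appendix D, is that of Ng et al. (2025a).

This statement asks for two things that their printed statement does not. It lists (5) as a hypothesis, and it allows the two coefficients in Assumption 5 to sum to zero. Their proof uses both, and Appendix E shows that neither can be dropped. Theorems 1 and 2 are unaffected.

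## 5 Conclusion

We have shown that the label's parents, children, and spouses can be identified without first matching individual latent variables. Sparsity enters once, to turn two inclusions of vector spaces into equalities. These equalities identify every neighborhood in the Markov network. The condition on intimate neighbors then says that each of the three groups can be built from neighborhoods by unions and intersections.

---

# Supplementary Material

In Appendices A–C, Assumptions 1 and 2 hold and the learned model is minimal. We call $S\subseteq[n]$ **aligned** if $J(\hat z)^\top E_S$ is a coordinate subspace for every $\hat z$.

## A Proof of Theorem 1

We use two propositions, proved below. Proposition 1 gives $J^\top E_{\mathrm{mb}}=E_{\widehat{\mathrm{mb}}}$ everywhere. The theorem is then Proposition 2 with $S=\mathrm{mb}$. ∎

### A.1 Proof of Proposition 1

The two inclusions in this proof are a matrix form of the derivative computation of Zhang et al. (2024) and Ng et al. (2025a).

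**Proposition 1.** *At every point, $J^\top\mathcal HJ=\hat{\mathcal H}$ and $J^\top E_{\mathrm{mb}}=E_{\widehat{\mathrm{mb}}}$.*

*Proof.* Fix $\hat z$ and let $z=v(\hat z)$. Let $f$ be a linear combination of differences of the $\ell_{u,c}$, and let $\hat f$ be the same combination for the learned model. The determinant in (1) cancels, so $\hat f=f\circ v$ and
$$
\nabla\hat f(\hat z)=J^\top\nabla f(z),\qquad
\nabla^2\hat f(\hat z)=J^\top\nabla^2f(z)\,J+\sum_i\partial_if(z)\,\nabla^2v_i(\hat z).
$$

Given $H\in\mathcal H$, Assumption 1 provides such an $f$ with $\nabla f(z)=0$ and $\nabla^2f(z)=H$. Then $J^\top HJ=\nabla^2\hat f(\hat z)$, which lies in $\hat{\mathcal H}$ by (3).

Given $x\in E_{\mathrm{mb}}$, Assumption 2 provides a combination $f$ of differences $\ell_{u,c}-\ell_{u,c'}$ with $\nabla f(z)=x$. Then $J^\top x=\nabla\hat f(\hat z)$, which lies in $E_{\widehat{\mathrm{mb}}}$ by (3). Thus
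$$
J^\top\mathcal HJ\subseteq\hat{\mathcal H},\qquad J^\top E_{\mathrm{mb}}\subseteq E_{\widehat{\mathrm{mb}}}.
$$
By (2) and the invertibility of $J$, the dimensions of the left sides sum to $n+|\mathcal M|$. Those of the right sides sum to $n+|\hat{\mathcal M}|\le n+|\mathcal M|$. Hence both inclusions are equalities. ∎

### A.2 Proof of Proposition 2

**Proposition 2.** *If $S$ is aligned, there is a single set $S^*$ such that $J^\top E_S=E_{S^*}$ everywhere. Moreover, $\hat Z_{S^*}$ is an invertible transformation of $Z_S$.*

*Proof.* For $|T|=|S|$, the equality $J^\top E_S=E_T$ holds exactly where $J_{ik}=0$ for all $i\in S$ and $k\notin T$. As $T$ varies, these loci are finitely many disjoint closed sets covering $\mathbb R^n$. By connectedness, one of them is all of $\mathbb R^n$. Call its index set $S^*$.

The vanishing of these derivatives gives $z_S=a(\hat z_{S^*})$ for a $C^2$ map $a$. Since $(J^{-1})^\top E_{S^*}=E_S$, the same reasoning for $v^{-1}$ gives $\hat z_{S^*}=b(z_S)$ for a $C^2$ map $b$. Both $z$ and $\hat z$ range over all of $\mathbb R^n$, so $a$ and $b$ are mutually inverse. ∎

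## B Proof of Theorem 2

We have $E_{S\cup T}=E_S+E_T$ and $E_{S\cap T}=E_S\cap E_T$, and the invertible map $J^\top$ preserves sums and intersections of subspaces. Hence unions and intersections of aligned sets are aligned.

The set $\mathrm{mb}$ is aligned by Proposition 1, and each $N_k$ is aligned by Proposition 3 below. By Assumption 3 and (4), each $S\in\{\mathrm{pa},\mathrm{ch},\mathrm{sps}\}$ satisfies
$$
S=\bigcup_{i\in S}\Big(\mathrm{mb}\cap\bigcap_{k\in N_i}N_k\Big),
$$
so it is aligned. Proposition 2 gives the required blocks $S_1=\mathrm{pa}^*$, $S_2=\mathrm{ch}^*$, and $S_3=\mathrm{sps}^*$.

Finally, applying $J^\top$ to $E_{\mathrm{mb}}=E_{\mathrm{pa}}\oplus E_{\mathrm{ch}}\oplus E_{\mathrm{sps}}$ gives $E_{\widehat{\mathrm{mb}}}=E_{S_1}\oplus E_{S_2}\oplus E_{S_3}$. So the three blocks partition $\widehat{\mathrm{mb}}$. ∎

### B.1 Proof of Proposition 3

**Proposition 3.** *Every neighborhood $N_i$ is aligned.*

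*Proof.* For any $x\in\mathbb R^n$, the subspace $\hat{\mathcal H}x=\{Hx:H\in\hat{\mathcal H}\}$ is given by
$$
\hat{\mathcal H}x=\sum_{k:\,x_k\ne0}E_{\hat N_k}. \tag{6}
$$
The inclusion $\subseteq$ holds because the $k$-th column of any $H\in\hat{\mathcal H}$ lies in $E_{\hat N_k}$. Conversely, let $x_k\neq0$ and $l\in\hat N_k$. Then $\hat{\mathcal H}x$ contains
$$
e_ke_k^\top x=x_ke_k\qquad\text{and}\qquad(e_ke_l^\top+e_le_k^\top)x=x_le_k+x_ke_l,
$$
so it contains $e_l$.

The same formula for the true network gives $\mathcal He_i=E_{N_i}$. By Proposition 1,
$$
J^\top E_{N_i}=J^\top\mathcal He_i=\hat{\mathcal H}\,(J^{-1}e_i), \tag{7}
$$
which is a coordinate subspace by (6). ∎

This completes the proofs of Theorems 1 and 2. They do not depend on the remaining appendices.

## C Proof of Corollary 1

Let $K=J^{-1}$ at one fixed point. A nonzero term in the expansion of $\det K$ gives a permutation $\pi$ with $K_{\pi(i),i}\ne0$ for all $i$. If $S$ is aligned, then $K^\top E_{S^*}=E_S$, so $\pi(i)\in S^*$ implies $i\in S$. Since $|S^*|=|S|$, we obtain $S^*=\pi(S)$.

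Taking $S=\mathrm{mb}$ gives $\widehat{\mathrm{mb}}=\pi(\mathrm{mb})$. Taking $S=N_i$ and using (6) and (7) gives $\hat N_{\pi(i)}\subseteq\pi(N_i)$ for every $i$. These inclusions are equalities because $\dim\hat{\mathcal H}=\dim\mathcal H$, so $\pi$ defines an isomorphism.

The set $\{i\}\cup\Psi_i$ is aligned by (4) and the sentence following it. Proposition 2 applied to this set gives the last claim. ∎

## D Proof of Theorem 3

The hypotheses and the conclusion are unchanged by invertible transformations of the separate blocks, so we work with $Z_{\mathrm{pa}},Z_{\mathrm{ch}},Z_{\mathrm{sps}}$. Fix $z_{\mathrm{pa}}$ and define the following functions of $(z_{\mathrm{ch}},z_{\mathrm{sps}})$:
$$
d_c=P^\tau(c\mid z_{\mathrm{pa}})\,P^\tau(z_{\mathrm{ch}}\mid c,z_{\mathrm{sps}})-P^{\mathrm{new}}(c\mid z_{\mathrm{pa}})\,P^{\mathrm{new}}(z_{\mathrm{ch}}\mid c,z_{\mathrm{sps}}).
$$
By (5) and the matching hypothesis, $\sum_cd_c=0$. Assumptions 4 and 5 then force every $d_c$ to vanish. Integrating over $z_{\mathrm{ch}}$ gives $P^\tau(c\mid z_{\mathrm{pa}})=P^{\mathrm{new}}(c\mid z_{\mathrm{pa}})$. Dividing $d_c=0$ by this positive number shows that the other factors agree. ∎

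## E Remarks on the Assumptions

In three places we followed the proofs of Ng et al. (2025a) rather than their printed wording. The examples below show why. In each of them $Y\in\{-1,1\}$, and $\phi$ is the standard normal density.

**Assumption 3.** Read literally, the printed sentence restricts only the intimate neighbors *of intimate neighbors*. Consider $Y\to Z_1\leftarrow Z_2\leftarrow Z_3$. Here $\Psi_1=\{2\}$ and $\Psi_2=\varnothing$, so the literal condition is vacuous.

Give the latent variables linear Gaussian mechanisms with positive coefficients. Varying the coefficients, intercepts, and variances across domains satisfies Assumptions 1 and 2. Then $\hat Z=(Z_1+Z_2,Z_2,Z_3)$ follows a model of the same kind with the same DAG. This model is minimal, since the inclusions in Appendix A.1 give $|\hat{\mathcal M}|\ge|\mathcal M|$ for every learned model. However, no block of $\hat Z$ is an invertible transformation of the child $Z_1$.

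**The factorization (5).** Consider $A\to Y\to W$ with the additional edge $A\to W$. With $s=\tanh a$ and $t=\tanh w$, let
$$
p_\pm(a,y,w)=\tfrac12\,\phi(a)\phi(w)\Big(1+\frac{st+yt\pm ys}{4}\Big).
$$
Both densities have $p(w\mid a)=\phi(w)(1+st/4)$ and $p(w\mid y)=\phi(w)(1+yt/4)$. Assumptions 4 and 5 hold with one-element families. Yet the conditionals $p_\pm(y\mid a)=\frac12(1\pm ys/4)$ differ, so Theorem 3 fails without (5).

**Assumption 5.** The printed version considers only pairs of coefficients with nonzero sum. Take $Y\to W$ with equally likely labels and
$$
\mathcal P_y=\{\phi(w)(1+yt/4+\alpha t^3):|\alpha|<1/2\},\qquad t=\tanh w.
$$
A combination with nonzero coefficient sum is a nonzero multiple of $\phi(w)(1+yt/4+\gamma t^3)$ for some $\gamma$. Two such functions with opposite $y$ are linearly independent, so the printed condition holds. However, assigning parameters $\alpha$ and $-\alpha$ to the two labels gives the marginal density $\phi(w)$ for every $\alpha$. The class-conditional densities are therefore not identified.
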